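\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\negl}{\mathrm{negl}}

\title{Differentially Private Federated Learning in High Dimensions:\\ Outperforming a Single Machine Is Equivalent to\\ Oblivious Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $m$ machines hold $n$ records each, a trusted server can privately estimate an $s$-sparse Gaussian mean in $\R^d$ with risk about $2s\log d/(mn)$. One machine alone attains about $2s\log d/n$. We determine what is needed to close this gap without a trusted server. Suppose that $d\ge (mn)^{C\log m}$, and that privacy must hold against an efficient adversary who observes the server and half of the machines. We prove that any efficient protocol that improves on one machine by a fixed factor, however close to one, yields oblivious transfer. Conversely, oblivious transfer recovers the whole factor $m$. Coming within a constant factor of the trusted server yields oblivious transfer already when $d$ is polynomial in $mn$. The results allow any number of rounds, private channels, secure aggregation and shuffling, and the collusion threshold of one half is exact. We obtain corresponding statements for sparse linear regression and simultaneous confidence intervals, as well as unconditional lower bounds under statistical privacy.
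\end{abstract}

\section{Introduction}

\subsection{Overview}

The statistical purpose of federated learning is to let several machines estimate a parameter more accurately than any one of them could. Zhang, Nakada and Zhang \cite{ZNZ} asked whether this is possible for sparse high-dimensional parameters under differential privacy. For an untrusted server they give a lower bound for sparse mean estimation, which has order $s/n$ once $d\ge m$ and so does not improve with $m$. They conclude that a trusted server is necessary, and they develop estimation and inference for sparse regression with such a server.

Their lower bound concerns adversaries with unlimited computing power, and machines that privatize every message. Federated systems can do more. They can encrypt messages, aggregate them securely or shuffle them, over many rounds. At the far end, general secure computation emulates a trusted server outright. Without an honest majority this emulation rests on \emph{oblivious transfer}, a primitive that suffices for all secure computation and cannot be built from public-key encryption by black-box methods \cite{GKMRV}. Estimating a mean from i.i.d.\ Gaussian data looks much easier than general secure computation. One might therefore hope that lighter tools recover part of the benefit of pooling.

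We show that in sufficiently high dimension they recover none of it. Table~\ref{tab} gives the resulting picture.

\begin{table}[ht]
\centering
\begin{tabular}{lc}
\toprule
Setting & Best attainable risk\\
\midrule
One machine alone & $(2+o(1))\,s\log d/n$\\
Half of the machines collude, no oblivious transfer & $(2+o(1))\,s\log d/n$\\
Any number collude, oblivious transfer exists & $(2+o(1))\,s\log d/(mn)$\\
Fewer than half collude, private channels & $(2+o(1))\,s\log d/(mn)$\\
Trusted server & $(2+o(1))\,s\log d/(mn)$\\
\bottomrule
\end{tabular}
\caption{Sparse mean estimation under the conditions of Theorem~\ref{thm:equiv}. The lower bound in the second row is the main result. The other entries follow from known methods.}\label{tab}
\end{table}

Our contributions are the following.
\begin{itemize}
\item For sparse mean estimation with $d\ge(mn)^{C\log m}$, beating the single-machine risk by a constant factor implies oblivious transfer (Theorem~\ref{thm:mean}). A protocol that gains one percent can therefore be turned into a protocol that gains the full factor $m$ (Theorem~\ref{thm:equiv}). The problem size and the number of rounds may grow with the security parameter. The oblivious transfer is secure for all large values of that parameter.
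\item The required dimension falls as the protocol becomes more accurate. Coming within a factor $L$ of the trusted-server rate implies oblivious transfer once $d\ge(mn)^{C\log(2L)}$.
\item The same conclusions hold for estimation and simultaneous inference in the regression model of \cite{ZNZ} (Theorem~\ref{thm:reg}). Under statistical privacy all the bounds are unconditional, even for fully interactive protocols with secure aggregation and shuffling.
\end{itemize}

The usual way to derive oblivious transfer from a multiparty protocol is to divide the machines between two players. For i.i.d.\ data a single division cannot say much, since one player holds half of the sample and loses only a factor two by working alone. We use up to $\lceil\log_2m\rceil$ divisions, one for each level of a binary tree on the machines. We start with many spikes, each confined to a leaf and too weak to be seen. We merge a small fraction of them at each level until one spike covers all machines, and then we undo the other merges. An accurate protocol must react to some step of this process. Privacy hides each player's share of that step among the spikes that are not merged. The step therefore computes the AND of two secret bits.

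\subsection{Related Work}

Lower bounds for sparse estimation under local privacy or limited communication appear in \cite{BGMNW,DR,ACST}. Federated privacy with several records per machine is studied in \cite{ZNZ,LTFY}, and trusted-server rates in \cite{CWZ}. These lower bounds are information-theoretic, and do not apply to protocols that use cryptography. Cheu and Ullman \cite{CU} prove bounds polynomial in $d$ for selection and related problems in the one-round robust shuffle model. With two rounds and an honest majority, the shuffle model can emulate a trusted server \cite{BHNS}. Asi et al.\ \cite{AFN} avoid the selection barrier by adding a new trusted primitive.

Computational differential privacy was introduced in \cite{BNO,MPRV}, and the use of secure computation in place of a curator goes back to \cite{DKMMN,BNO}. Vadhan \cite{Vad} asked for the weakest assumption under which it can outperform statistical privacy. The closest results concern two parties. A nontrivially accurate private protocol for XOR implies oblivious transfer \cite{HMSS}, improving on \cite{GKMPS}. For the inner product of two vectors of length $n$, error $c\sqrt n$ implies key agreement \cite{HMST} and error $cn^{1/6}$ implies oblivious transfer \cite{HMSTY}. Both of the last two papers ask for extensions to other tasks. In these problems neither party can compute the answer alone. In ours there are many parties, every large coalition can compute a good answer alone, and accuracy is promised only when all records have the same distribution.

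Several ingredients of the proof come from elsewhere. Dividing parties between two players is the partition argument of \cite{CK}. The passage from a secure AND to oblivious transfer is due to Kilian \cite{Kil}, and we use the amplification theorem of Wullschleger \cite{Wul}. Embedding an AND among many coordinates is familiar from communication complexity \cite{BJKS}, and \cite{HMSTY} also hide changes at random positions. We exploit privacy through a tracing attack \cite{DSSUV,CWZ}, applied along a stationary path in the manner of Maurey and Pisier \cite{Pis}. The invisibility of weak spikes is a classical fact about sparse detection \cite{Ing}. The new elements are the chain of merges and the construction that hides each merge.

\medskip\noindent
\textbf{Notation.} We write $[d]=\{1,\dots,d\}$, $\bm e_j$ for the $j$-th unit vector, $\bm 1_S$ for the indicator vector of $S$, and $\TV$ for total variation distance. Logarithms are natural unless a base is shown. Constants $C_\eta$ depend only on $\eta$.

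\section{Preliminaries}

\subsection{Federated Learning}

There are $m\ge2$ machines with $n$ records each, and a server with no data. All participants have independent random coins. A \emph{protocol} proceeds in rounds. In each round the participants may exchange messages over private point-to-point channels. The server may also name a set of machines and call one of two ideal services:
\begin{itemize}
\item a \emph{secure sum}, to which these machines submit vectors modulo an integer, and which gives the server only their sum;
\item a \emph{shuffler}, to which they submit messages, and which gives the server only the multiset of messages.
\end{itemize}
The server produces the output. The untrusted-server protocols of \cite{ZNZ} are those that use only the channels to and from the server and privatize what they send.

All parameters are functions of a security parameter $\kappa$, computable in time polynomial in $\kappa$. We assume that $m,n,d$ are at most polynomial in $\kappa$; one may take $\kappa=d$. \emph{Efficient} means running in time polynomial in $\kappa$. Hypotheses and conclusions refer to all sufficiently large $\kappa$. Machines read their records to polynomially many bits. We suppress the errors, of size $2^{-\kappa}$, caused by sampling and computing with real numbers in finite precision.

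\subsection{Differential Privacy}

For a set $\mathcal C$ of machines and a data set $X$, the \emph{view} $V_{\mathcal C}(X)$ consists of the records, coins and received messages of the server and of the machines in $\mathcal C$.

\begin{definition}[after \cite{BNO,MPRV}]\label{def:cdp}
A protocol is \emph{computationally private against $m_0$ machines} if for every polynomial $p$ there is a negligible function $\negl$ with the following property. For every $\mathcal C$ with $|\mathcal C|\le m_0$, all $X,X'$ that differ in one record held outside $\mathcal C$, and every randomized circuit $D$ of size at most $p(\kappa)$,
\[
\Pro\big(D(V_{\mathcal C}(X))=1\big)\le e^{\epsilon}\,\Pro\big(D(V_{\mathcal C}(X'))=1\big)+\delta+\negl(\kappa).
\]
It is \emph{statistically private} if this holds for all tests $D$, without the last term. ``Against half of the machines'' means $m_0=\lceil m/2\rceil$.
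\end{definition}

We assume throughout that $\epsilon\le1$ and $\delta\le1/d$. All participants follow the protocol. Allowing them to deviate would only make privacy harder to achieve.

\subsection{Oblivious Transfer}

In an \emph{oblivious transfer} protocol, a sender holds bits $z_0,z_1$ and a receiver holds a bit $c$. They are efficient and communicate over an ordinary channel. The receiver learns $z_c$. No polynomial-size circuit can, with more than negligible advantage, learn $z_{1-c}$ from the receiver's view or $c$ from the sender's view. We use two known results.

\begin{proposition}[Amplification {\cite[Chapters 6 and 7]{Wul}}]\label{prop:wot}
There is an absolute constant $\alpha_0\in(0,1)$ with the following property. Suppose that an efficient two-party protocol without inputs gives bits $(z_0,z_1)$ to Alice and bits $(c,z)$ to Bob. Put $e=z\oplus z_c$, and suppose that $\Pro(e=1)\le\alpha_0$. Suppose also that every polynomial-size circuit guesses $c$ from $e$ and Alice's view, or $z_{1-c}$ from $e$ and Bob's view, with probability at most $(1+\alpha_0)/2$. Then oblivious transfer exists.
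\end{proposition}

\begin{proposition}[Emulating a trusted server \cite{BGW,GMW,BNO}]\label{prop:mpc}
Let $M$ be an efficient $(\epsilon,\delta)$-differentially private algorithm on the pooled data. There is an efficient protocol computing $M$ that is statistically private against fewer than $m/2$ machines. If oblivious transfer exists, there is one that is computationally private against any number of machines.
\end{proposition}

\subsection{Problem Formulation}

In the \emph{mean model} the records are i.i.d.\ $N(\bm\mu,\bm I_d)$, with $\|\bm\mu\|_0\le s$ and $\|\bm\mu\|_\infty\le1$.

In the \emph{regression model} they are i.i.d.\ pairs $(\bm x,y)$ with $\bm x\sim N(\bm 0,\bm\Sigma)$ and $y\mid\bm x\sim N(\bm x^\top\bm\beta,\sigma^2)$. The unknown parameters satisfy $\|\bm\beta\|_0\le s$, $\|\bm\beta\|_2\le1$, $\sigma^2\in[1/2,1]$ and $\bm I\preceq\bm\Sigma\preceq2\bm I$, and the columns of $\bm\Sigma^{-1}$ are $s$-sparse. This is the Gaussian case of the model in \cite{ZNZ}.

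The \emph{risk} of a protocol is the supremum over the model of $\E\|\hat{\bm\mu}-\bm\mu\|_2^2$ or of $\E\|\hat{\bm\beta}-\bm\beta\|_2^2$. Our theorems involve an integer $R$ with $1\le R\le\lceil\log_2m\rceil$, which may be chosen freely. We put
\[
n_R=n\lceil m/2^R\rceil .
\]
This is the sample size of a $2^{-R}$ fraction of the machines. The largest choice of $R$ gives $n_R=n$.

\section{An Equivalence Result in the Untrusted Central Server Setting}

\subsection{Mean Estimation}

\begin{theorem}\label{thm:mean}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following holds. Let $d\ge(mn)^{C_\eta R}$ and $s\le\sqrt d$. Let $\Pi$ be a protocol whose risk in the mean model is at most
\[
(1-\eta)\,s\,\min\Big\{1,\ \frac{2\log d}{n_R}\Big\}.
\]
\begin{itemize}
\item[(a)] If $\Pi$ is efficient and computationally private against half of the machines, then oblivious transfer exists.
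\item[(b)] Whether or not it is efficient, $\Pi$ is not statistically private against half of the machines.
\end{itemize}
\end{theorem}

For $R=\lceil\log_2m\rceil$, the theorem compares $\Pi$ with one machine. When $n=1$, it says that with $m\le\exp(c_\eta\sqrt{\log d})$ machines, even improving on the zero estimator requires oblivious transfer.

For more accurate protocols a smaller $R$ suffices. Suppose that the risk is at most $Ls\log d/(mn)\le s/2$, where $1\le L\le m/2$. Take $\eta=1/2$ and $R=\lceil\log_2(2L)\rceil$, so that $n_R\le mn/L$. The theorem then applies once $d\ge(mn)^{C\log(2L)}$, which is polynomial for constant $L$.

By Proposition~\ref{prop:mpc}, part (b) fails if $\lceil m/2\rceil$ is lowered by one. The next theorem shows that the constant $2$ is also exact.

\begin{theorem}\label{thm:equiv}
Suppose that $\log m\cdot\log(mn)=o(\log d)$ and $s^2\log^2d=o(n\epsilon^2)$. In the mean model, one machine alone attains risk $(2+o(1))s\log d/n$ with $\epsilon$-differential privacy. Moreover, the following are equivalent.
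\begin{itemize}
\item[(i)] For some constant $\eta>0$, an efficient protocol that is computationally private against half of the machines has risk at most $(2-\eta)s\log d/n$.
\item[(ii)] An efficient protocol that is computationally private against any number of machines has risk at most $(2+o(1))s\log d/(mn)$.
\item[(iii)] Oblivious transfer exists.
\end{itemize}
\end{theorem}

The risk in (ii) is the minimax risk for the pooled data without privacy \cite{DJHS}. The conditions hold, for example, when $m$ is polynomial in $n$, $\log d=n^{1/4}$, $s\le n^{1/5}$ and $\epsilon$ is constant.

\subsection{Regression and Simultaneous Inference}

\begin{theorem}\label{thm:reg}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following holds. Assume $16s\log d\le\eta n_R$. Conclusions (a) and (b) of Theorem~\ref{thm:mean} hold for every protocol $\Pi$ that has one of the following properties in the regression model.
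\begin{itemize}
\item[(E)] The risk is at most $(1-\eta)\,2s\log d/n_R$, and $d\ge(mn)^{C_\eta R}$.
\item[(I)] For a given set $G\subseteq[d]$ with $|G|\ge(mn)^{C_\eta R}$, the protocol outputs intervals $(J_j)_{j\in G}$. Under every distribution in the model, with probability at least $2/3$, every $J_j$ contains $\beta_j$ and has half-width at most $(1-\eta)\sqrt{2\log|G|/n_R}$.
\end{itemize}
\end{theorem}

Thus in these dimensions the pooled estimation rate and the pooled interval widths sought in \cite{ZNZ} require a trusted server, an honest majority or oblivious transfer. The same applies to their heterogeneous model, which contains the homogeneous one.

\section{From Estimation to Oblivious Transfer}

\subsection{Methods and Algorithms}

We treat both models at once. For $\bm\nu\in\R^d$, let $P_{\bm\nu}$ be the law of $(\bm x,y)$, where
\[
\bm x=y\bm\nu+\bm g,\qquad \bm g\sim N(\bm 0,\bm I_d)\text{ independent of }y .
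\]
Taking $y\equiv1$ gives the mean model with $\bm\mu=\bm\nu$. Taking $y\sim N(0,1)$ gives a linear regression with
\begin{equation}\label{eq:reg}
\bm\Sigma=\bm I+\bm\nu\bm\nu^\top,\qquad \bm\beta=\frac{\bm\nu}{1+\|\bm\nu\|_2^2},\qquad \sigma^2=\frac1{1+\|\bm\nu\|_2^2}.
\end{equation}
It lies in the regression model if $\|\bm\nu\|_0\le s$ and $\|\bm\nu\|_2\le1$.

\begin{definition}\label{def:test}
A \emph{spike test} for a protocol $\Pi$ has two parts. The first is a uniformly random string $\omega$, from which one can efficiently compute a vector $\bm\nu^0$, a sign $\varsigma$, and a set $\mathcal J\subseteq[d]$ of fixed size $N$. The second is an efficient function $W\in[0,1]$ of $\omega$, a uniformly random $j\in\mathcal J$, and the output of $\Pi$. The \emph{gap at height $\theta$} is $\E_1W-\E_0W$. Here, given $(\omega,j)$, the records are i.i.d.\ $P_{\bm\nu^0}$ under $\E_0$ and i.i.d.\ $P_{\bm\nu^0+\varsigma\theta\bm e_j}$ under $\E_1$.
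\end{definition}

Fix a spike test with gap at least $\eta$ at a height $\theta\le1$. We connect its two hypotheses by a chain of data distributions. The intermediate distributions lie outside the statistical model. We will use the privacy of $\Pi$ on them, but not its accuracy.

\paragraph{The tree.} Level $0$ has one group, consisting of all machines. For $\ell<R$, split each group at level $\ell$ into a left and a right child whose sizes differ by at most one. Empty groups are allowed. Among the groups of odd size, put the larger child alternately on the left and on the right. Then at each level the left children contain at most $\lceil m/2\rceil$ machines in total, and so do the right children. A group at level $R$ holds at most $n_R$ records.

\paragraph{Spikes.} A \emph{spike} is a pair $(l,\phi)$ of a location $l\in\mathcal J$ and a phase $\phi\in\R/\mathbb Z$. A \emph{random spike} is uniform on this set. The spike represents the vector $\varsigma f(\phi)\bm e_l$, where
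\[
f(\phi)=\theta\min\{1,\ 4\operatorname{dist}(\phi,0)/\eta\}.
\]
So $f(0)=0$ and $|f'|\le4/\eta$, and $f(\phi)=\theta$ with probability $1-\eta/2$.

\paragraph{Configurations.} In the \emph{configuration} $\bm k=(k_0,\dots,k_R)$, every group at level $\ell$ receives $k_\ell$ independent random spikes. We will always have $k_0\le1$. If $k_0=1$, the spike at level $0$ is located at the test coordinate $j$. Machine $i$ draws its records from $P_{\bm\nu_i}$, where $\bm\nu_i$ is $\bm\nu^0$ plus all spikes of all groups containing $i$. Let $F(\bm k)$ be the resulting value of $\E W$.

Suppose that $k_\ell=0$ and $k_{\ell+1}=K$. A \emph{merge} at level $\ell$ replaces these two entries by $k$ and $K-k$. Its \emph{density} is $k/K$. Let $B$ be a large integer, fixed in \eqref{eq:const} below, and define
\begin{align*}
\bm u^{\ell}&=(0,0,\dots,0,\ B^\ell,\ B^{\ell+1}-B^\ell,\dots,B^R-B^{R-1}), &&0\le\ell\le R,\\
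\bm w^{\ell}&=(1,0,\dots,0,\ B^\ell-1,\ B^{\ell+1}-B^\ell,\dots,B^R-B^{R-1}), &&1\le\ell\le R.
\end{align*}
The entries $B^\ell$ and $B^\ell-1$ are in position $\ell$. Our chain is
\begin{equation}\label{eq:chain}
\bm u^R,\ \bm u^{R-1},\ \dots,\ \bm u^0=\bm w^1,\ \bm w^2,\ \dots,\ \bm w^R .
\end{equation}
It has $2R-1$ steps. Each step is a merge of density at most $1/B$, or the reverse of one. Indeed, $\bm u^{\ell+1}\to\bm u^\ell$ has $(k,K)=(B^\ell,B^{\ell+1})$, and $\bm w^{\ell+1}\to\bm w^\ell$ has $(k,K)=(B^\ell-1,B^{\ell+1}-1)$.

Algorithm~\ref{alg} lets two players carry out a merge, in such a way that it takes place only if both of them choose it.

\begin{algorithm}[ht]
\caption{Two-Player Merge}\label{alg}
\DontPrintSemicolon
\KwIn{A merge $\bm k\to\bm k'$ from \eqref{eq:chain}, at level $\ell$ with numbers $(k,K)$. Alice has a bit $a$ and Bob has a bit $b$.}
\textbf{Step 1:} Publicly draw $\omega$, $j$ and the spikes of configuration $\bm k'$. Call the $k$ spikes of each group at level $\ell$ its \emph{offer}. Assign all other spikes to their groups.\;
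\textbf{Step 2:} For each group at level $\ell$, Alice gives $k$ more spikes to its left child. She uses the group's offer if $a=1$, and fresh private random spikes if $a=0$. Bob does the same for the right child, according to $b$.\;
\textbf{Step 3:} Alice privately draws the records of all machines in these left children. Bob does so for the right children.\;
\textbf{Step 4:} The players run $\Pi$, each playing their own machines. Both play the server, whose coins are public. They send each other every message addressed to the server or to a machine of the other player. For a secure sum or a shuffle, each sends the sum or the multiset of their own machines' submissions.\;
\KwOut{The value $W$, which both players can compute.}
\end{algorithm}

The players need only an ordinary channel. Let $p_{ab}$ be the mean of $W$ on inputs $(a,b)$. Giving the same spike to both children is the same as giving it to their parent, so
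\begin{equation}\label{eq:corners}
p_{00}=F(\bm k),\qquad p_{11}=F(\bm k').
\end{equation}
What Bob sees in Step 4 can be computed efficiently from the view of the server and his machines. In particular, Alice's partial sum or multiset is the total with his own part removed. The same holds for Alice.

\subsection{Theoretical Results}

The first lemma links the ends of the chain to the two hypotheses. It does not use privacy.

\begin{lemma}\label{lem:leaf}
Suppose that $n_R\theta^2\le2(1-\eta)\log N$. Adding one independent random spike to one group at level $R$ changes the joint law of $(\omega,j,\text{records})$ by at most $2N^{-\eta^2/32}$ in total variation.
\end{lemma}

The second lemma says that a player who declines the merge learns almost nothing about the other's choice.

\begin{lemma}\label{lem:hide}
Suppose that $N\ge\max\{16,B^{2R}\}$, and that $\Pi$ is efficient and computationally private against half of the machines. Then every polynomial-size circuit distinguishes Bob's views in Algorithm~\ref{alg} on inputs $(0,0)$ and $(1,0)$ with advantage at most
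\[
\frac{80\,mn}{\eta\sqrt B}.
\]
The same holds for Alice's views on inputs $(0,0)$ and $(0,1)$. If instead $\Pi$ is statistically private against half of the machines, the bounds hold in total variation.
\end{lemma}

Together they give the general reduction, from which Theorems~\ref{thm:mean} and~\ref{thm:reg} follow.

\begin{theorem}\label{thm:general}
For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that the following holds. Suppose that $\Pi$ has a spike test with gap at least $\eta$ at height $\theta$, where
\[
N\ge(mn)^{C_\eta R},\qquad \theta^2\le\min\Big\{1,\ \frac{2(1-\eta)\log N}{n_R}\Big\}.
\]
Then conclusions (a) and (b) of Theorem~\ref{thm:mean} hold.
\end{theorem}

The upper bounds in Theorem~\ref{thm:equiv} combine private peeling \cite{DSZ,CWZ} with soft thresholding.

\begin{lemma}\label{lem:upper}
Suppose that $d\to\infty$, $n'\le d$ and $s^2\log^2d=o(n'\epsilon^2)$. There is an efficient $\epsilon$-differentially private algorithm on $n'$ records whose risk in the mean model is at most $(2+o(1))s\log d/n'$.
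\end{lemma}

\section{Discussions and Future Work}

In very high dimension and without an honest majority, oblivious transfer is exactly the assumption needed to replace a trusted server for sparse mean estimation. With it the machines attain the pooled risk. Without it they do asymptotically no better than one machine.

The main limitation is the condition on $d$. It is polynomial in $mn$ when $m$ is bounded, or when the protocol is within a constant factor of the trusted server. In general it is quasi-polynomial, because each level of the tree costs a factor $B$ that is polynomial in $mn$. We do not know whether a polynomial dimension suffices in every case. We have also assumed $\delta\le1/d$, and have not tried to make $C_\eta$ small. Finally, our model excludes a trusted dealer of correlated randomness, since such a dealer can supply oblivious transfer directly.

\appendix

\section{Proof of main results}

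\subsection{Proof of Theorem~\ref{thm:general}}

With $\alpha_0$ from Proposition~\ref{prop:wot}, set
\begin{equation}\label{eq:const}
\alpha=\frac{\alpha_0}{20},\quad \Delta=\frac{\eta}{8R},\quad T=\Big\lceil\frac{8\log(4/\alpha)}{\Delta^2}\Big\rceil,\quad \gamma=\frac{\alpha}{T},\quad B=\Big\lceil\Big(\frac{80\,mn}{\eta\gamma}\Big)^2\Big\rceil .
\end{equation}
Then $\gamma\le\Delta/16$, and the bound in Lemma~\ref{lem:hide} is at most $\gamma$. Since $R\le m$, the integer $B$ is at most $(mn)^6$ times a constant depending on $\eta$. As $mn\ge2$, we can choose $C_\eta$ so that
\begin{equation}\label{eq:N}
16\,(2B)^R\le\eta\,N^{\eta^2/32}.
\end{equation}
This implies $N\ge\max\{16,B^{2R}\}$. It also shows that every configuration in \eqref{eq:chain} has at most $N$ spikes, so Algorithm~\ref{alg} is efficient if $\Pi$ is.

\paragraph{Some merge is visible.} A spike at level $0$ has height $\theta$ with probability $1-\eta/2$, and $W\in[0,1]$. Hence $F(1,0,\dots,0)-F(0,\dots,0)\ge\eta/2$. The configurations $\bm w^R$ and $\bm u^R$ arise from these two by adding at most $(2B)^R$ spikes at level $R$. By Lemma~\ref{lem:leaf} and \eqref{eq:N},
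\[
F(\bm w^R)-F(\bm u^R)\ge\eta/2-4(2B)^RN^{-\eta^2/32}\ge\eta/4 .
\]
The chain has fewer than $2R$ steps. By \eqref{eq:corners}, one of its merges has
\begin{equation}\label{eq:visible}
|p_{11}-p_{00}|\ge\Delta .
\end{equation}

\paragraph{Proof of (b).} Suppose that $\Pi$ is statistically private against half of the machines. Take the merge in \eqref{eq:visible}. Let $Q_{ab}$ be the law of the two-player transcript, including the public coins. The transcript is part of both views, so Lemma~\ref{lem:hide} gives $\TV(Q_{10},Q_{00})\le\gamma$ and $\TV(Q_{01},Q_{00})\le\gamma$.

The players' private coins are independent. The density of $Q_{ab}$ is therefore a product of a factor depending on $a$ and a factor depending on $b$. On the support of $Q_{00}$, the density ratios $L_{ab}=Q_{ab}/Q_{00}$ thus satisfy $L_{11}=L_{10}L_{01}$. Since $(1-uv)_+\le(1-u)_++(1-v)_+$ for $u,v\ge0$,
\[
\TV(Q_{11},Q_{00})=\E_{Q_{00}}(1-L_{11})_+\le2\gamma<\Delta .
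\]
The transcript determines $W$, so this contradicts \eqref{eq:visible}.

\paragraph{Proof of (a): a secure AND.} Before the inputs are used, Alice simulates $\Pi$ by herself and estimates $F$ at the $2R$ configurations of \eqref{eq:chain}. Polynomially many runs make all estimates accurate to $\Delta/16$, except with probability $\alpha/2$. She announces the merge with the largest estimated gap, together with her estimate $\hat p$ of its $p_{00}$. The players then run Algorithm~\ref{alg} for this merge $T$ times independently on $(a,b)$. They output $1$ if the average of the values $W$ differs from $\hat p$ by more than $3\Delta/8$, and $0$ otherwise.

If the estimates are accurate, the chosen merge has $|p_{11}-p_{00}|\ge3\Delta/4$. Hence $|p_{11}-\hat p|\ge5\Delta/8$. Both players can compute $W$ efficiently, so Lemma~\ref{lem:hide} puts $p_{10}$ and $p_{01}$ within $\gamma$ of $p_{00}$. Hence $|p_{ab}-\hat p|\le\Delta/8$ whenever $ab=0$. By Hoeffding's inequality, the average deviates from $p_{ab}$ by $\Delta/4$ or more with probability at most $2e^{-T\Delta^2/8}\le\alpha/2$. Together with a hybrid argument over the $T$ runs, this gives two properties.
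\begin{itemize}
\item[(A1)] On every input, the output is $ab$ with probability at least $1-\alpha$.
\item[(A2)] Given the view of a player whose input is $0$, every polynomial-size circuit distinguishes the two inputs of the other player with advantage at most $T\gamma=\alpha$.
\end{itemize}

\paragraph{Proof of (a): oblivious transfer.} In one \emph{attempt}, Alice draws uniform bits $z_0,z_1$ and Bob draws uniform bits $c,z$. They call the AND protocol four times, once for each $(c',z')\in\{0,1\}^2$. In that call Alice's input is $\mathbf 1\{z_{c'}\ne z'\}$ and Bob's is $\mathbf 1\{(c',z')=(c,z)\}$. Let $\mathcal A$ be the event that all four outputs are $0$, and let $\mathcal G=\{z=z_c\}$.

If all four calls are correct, then $\mathcal A$ occurs exactly when $\mathcal G$ does. By (A1), the symmetric difference of these events has probability at most $4\alpha$. Since $\Pro(\mathcal G)=1/2$, we have $\Pro(\mathcal A)\ge1/4$. Also, the laws of the attempt given $\mathcal A$ and given $\mathcal G$ are within $8\alpha$ in total variation.

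Given $\mathcal G$, the bits $z_0,z_1,c$ are independent and uniform, and $e=z\oplus z_c=0$. Changing $c$, while keeping $z=z_c$, changes Bob's input only in the calls $(0,z_0)$ and $(1,z_1)$. Alice's input is $0$ in both. Changing $z_{1-c}$ changes Alice's input only in the calls $(1-c,0)$ and $(1-c,1)$. Bob's input is $0$ in both. By (A2), each guessing probability in Proposition~\ref{prop:wot} is at most $1/2+\alpha$ given $\mathcal G$. Given $\mathcal A$, it is therefore at most $1/2+9\alpha$, and $\Pro(e=1\mid\mathcal A)\le8\alpha$.

The players make up to $\kappa$ attempts and keep the first in which $\mathcal A$ occurs. One exists except with negligible probability. The discarded attempts are independent of the kept one, so they do not help a circuit. Since $20\alpha=\alpha_0$, Proposition~\ref{prop:wot} applies. \hfill$\square$

\subsection{Proof of Theorems~\ref{thm:mean} and~\ref{thm:reg}}

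Put $\eta_1=\eta/8$. In each case we construct a spike test that satisfies Theorem~\ref{thm:general} with $\eta_1$ in place of $\eta$. By enlarging $C_\eta$, we may assume that $d$ exceeds any given constant depending on $\eta$.

\paragraph{Estimation.} In both theorems $s\le\sqrt d$; for regression this follows from $s\le mn$. Let $S$ be a uniformly random subset of $[d]$ of size $s-1$. Take $\bm\nu^0=\theta\bm 1_S$, $\varsigma=1$ and $\mathcal J=[d]\setminus S$. Then $N\ge d/2$, so $N$ is as large as Theorem~\ref{thm:general} requires, and $\log N\ge(1-\eta_1)\log d$.

In the mean model put
\[
\theta^2=\min\{1,\ 2(1-\eta_1)\log N/n_R\},\qquad \theta_*=\theta .
\]
In the regression model put
\[
\theta^2=2(1-\eta_1)\log N/n_R,\qquad \theta_*=\theta/(1+s\theta^2).
\]
In the second case $s\theta^2\le\eta_1$ by assumption, so $\theta_*^2\ge(1-2\eta_1)\theta^2$. In both cases the two hypotheses lie in the model. The $j$-th coordinate of the parameter is $0$ under $\E_0$ and $\theta_*$ under $\E_1$, by \eqref{eq:reg}. The assumed bound on the risk $\rho$ gives
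\[
\rho\le\frac{1-8\eta_1}{1-4\eta_1}\,s\theta_*^2\le(1-4\eta_1)\,s\theta_*^2 .
\]

Let $W$ be the $j$-th coordinate of the estimate, divided by $\theta_*$ and clipped to $[0,1]$. Under $\E_1$, given the support $S\cup\{j\}$ and the output, $j$ is uniform on that support. Under $\E_0$, given $S$ and the output, $j$ is uniform on $\mathcal J$. By the Cauchy--Schwarz inequality,
\[
\E_1W\ge1-\sqrt{\frac{\rho}{s\theta_*^2}}\ge2\eta_1,\qquad \E_0W\le\sqrt{\frac{\rho}{N\theta_*^2}}\le\sqrt{\frac sN}\le\eta_1 .
\]
The gap is at least $\eta_1$.

\paragraph{Simultaneous intervals.} Take $\bm\nu^0=\bm 0$, $\mathcal J=G$ and a uniformly random sign $\varsigma$. Put $\theta^2=2(1-\eta_1)\log|G|/n_R\le\eta_1$ and $\theta_*=\theta/(1+\theta^2)$. Then $\theta_*$ exceeds the half-width in (I). Let $W$ indicate that $J_j$ contains $\varsigma\theta_*$ and has half-width less than $\theta_*$. By (I), $\E_1W\ge2/3$. Such an interval cannot contain both $\theta_*$ and $-\theta_*$, and under $\E_0$ the sign is independent of $J_j$. So $\E_0W\le1/2$, and the gap is at least $1/6\ge\eta_1$. \hfill$\square$

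\subsection{Proof of Theorem~\ref{thm:equiv}}

The assumptions imply $d\to\infty$. For large $\kappa$ they also imply $mn\le d$, $s\le\sqrt d$ and $2\log d\le n$. The first claim is Lemma~\ref{lem:upper} with $n'=n$. Theorem~\ref{thm:mean} with $R=\lceil\log_2m\rceil$ shows that (i) implies (iii). Lemma~\ref{lem:upper} with $n'=mn$ and Proposition~\ref{prop:mpc} show that (iii) implies (ii). Finally, (ii) implies (i) because $m\ge2$. \hfill$\square$

\section{Proof of the lemmas}

\subsection{Proof of Lemma~\ref{lem:leaf}}

Condition on $\omega$, $j$, the other spikes and the phase of the new spike. Let $v\in[-\theta,\theta]$ be its signed height. Only the $n'\le n_R$ records of one group are affected. Without the new spike, let $\bm g_1,\dots,\bm g_{n'}$ be their noise vectors, and write $\bm y=(y_1,\dots,y_{n'})$. The likelihood ratio for adding the spike is $\bar L=N^{-1}\sum_{l\in\mathcal J}L_l$, where
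\[
L_l=\exp\Big(v\sum_{r}y_rg_{rl}-\tfrac12v^2\|\bm y\|_2^2\Big).
\]
Given $\bm y$, the $L_l$ are i.i.d.\ with mean one.

Put $q=\eta/8$. Then $\E[L_l^{1+q}\mid\bm y]=\exp(q(1+q)v^2\|\bm y\|_2^2/2)$. In either model, $\E e^{u\|\bm y\|_2^2/2}\le(1-u)^{-n'/2}\le\exp\big(\frac{n'u}{2(1-u)}\big)$ for $0\le u<1$. Here $u=q(1+q)v^2\le2q$, and $(1+q)/(1-2q)\le1+4q$. Therefore
\[
\E L_l^{1+q}\le\exp\big(q(1+4q)n_R\theta^2/2\big)\le N^{q(1-\eta/2)} .
\]
Split each $L_l$ according to whether it exceeds $A=N^{1-\eta/4}$. The part that is at most $A$ has conditional variance at most $A$. Hence
\[
\E|\bar L-1|\le2A^{-q}\,\E L_l^{1+q}+\sqrt{A/N}\le2N^{-\eta^2/32}+N^{-\eta/8}.
\]
The total variation distance is at most half of this. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:hide}}

By symmetry it suffices to consider Bob, with $b=0$. Let $\Gamma$ consist of everything drawn in Step 1 of Algorithm~\ref{alg}, together with Bob's private spikes. Let $V$ consist of the view of the server and Bob's machines, together with the variables $(y,\bm g)$ of his records. A distinguisher is then a circuit $D(\Gamma,V)\in\{0,1\}$.

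\paragraph{A path from $a=0$ to $a=1$.} For each spike $(l,\phi)$ in each offer, independently draw a uniform location $l'\in\mathcal J$ and a speed $\zeta$ that is uniform on $[-2,-1]\cup[1,2]$. Define a \emph{moving spike} whose phase at time $t\in[0,1]$ is
\[
\phi(t)=\phi-(1-t)\zeta \pmod 1 .
\]
Its location $l(t)$ is $l'$ until the phase first reaches $0$, and $l$ afterwards. The phase does reach $0$, since $|\zeta|\ge1$. In \emph{experiment $t$}, Alice uses the spikes $(l(t),\phi(t))$ in Step 2.

At $t=1$ these spikes are the offer. At $t=0$ they are random spikes independent of the offer, because $\zeta$ is uniform modulo $1$. So experiments $0$ and $1$ are the cases $a=0$ and $a=1$. The location changes only when the height is zero. Hence the vector $\bm\nu_i(t)$ of each of Alice's machines is Lipschitz in $t$, and for almost every $t$,
\[
\dot{\bm\nu}_i=\varsigma\sum\zeta\,f'(\phi(t))\,\bm e_{l(t)} .
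\]
The sum is over the $k$ moving spikes of the group at level $\ell+1$ that contains $i$.

\paragraph{The velocity is spread out.} Fix $t$. The phase $\phi(t)$ is uniform and independent of $\zeta$. Which of $l'$ and $l$ is in use depends only on $(\phi,\zeta)$. Thus $(l(t),\phi(t))$ is a random spike independent of $\zeta$. So each of Alice's groups at level $\ell+1$ has $K$ i.i.d.\ random spikes at time $t$, of which $k$ are moving. Since $b=0$, the offer is used nowhere else, and these spikes are independent of those of all other groups.

Let $\Xi$ consist of $\omega$ and the lists of spikes assigned to all groups at time $t$. Put the list of each of Alice's groups at level $\ell+1$ in uniformly random order. Given $\Xi$, the moving spikes form a uniform $k$-subset of each such list, and their speeds are independent and symmetric. Moreover, $\Xi$ determines the law of all records. Therefore
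\begin{equation}\label{eq:indep}
\text{given $\Xi$, the pair $(\Gamma,\dot{\bm\nu}_i)$ is independent of the records and of $V$.}
\end{equation}

Let $M_i$ be the largest number of spikes sharing a location in the list of the group at level $\ell+1$ that contains $i$. It is at most one plus the number of coinciding pairs. So $\E M_i\le1+K^2/N\le2$. The speeds are centered and $|\zeta f'|\le8/\eta$. Hence for every $\bm v\in\R^d$,
\begin{equation}\label{eq:spread}
\E\big[\langle\dot{\bm\nu}_i,\bm v\rangle^2\mid\Xi\big]\le\frac{64}{\eta^2}\,\frac kK\,M_i\|\bm v\|_2^2\le H_i^2\|\bm v\|_2^2,\qquad H_i=\frac8\eta\sqrt{\frac{M_i}{B}} .
\end{equation}

\paragraph{Differentiating along the path.} Let $\pi(t)$ be the mean of $D$ in experiment $t$. Given $y$, the vector $\bm x$ on machine $i$ has law $N(y\bm\nu_i(t),\bm I)$, whose score in $t$ is $\langle\dot{\bm\nu}_i,y\bm g\rangle$. Differentiate with $\Gamma$ and the path held fixed, and then average. Since $D$ and the velocities are bounded, this gives
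\begin{equation}\label{eq:deriv}
\pi(1)-\pi(0)=\int_0^1\sum\E\big[D(\Gamma,V)\,\langle\dot{\bm\nu}_i,y\bm g\rangle\big]\,dt .
\end{equation}
The sum is over Alice's records, and the expectation is taken in experiment $t$. We show that, given $\Xi$, each summand is at most $7H_i$ in absolute value.

\paragraph{A tracing attack.} Fix $t$, $\Xi$ and one record on machine $i$, and write $H=H_i$. The vector $\dot{\bm\nu}_i$ is supported on the at most $K$ locations in one list. Let $\bm q$ be the restriction of $y\bm g$ to these locations. Define
\[
\bm h(V)=\E_{\Gamma,\dot{\bm\nu}_i}\big[D(\Gamma,V)\,\dot{\bm\nu}_i\big],\qquad Z=\langle\bm h(V),\bm q\rangle,\qquad U=H\|\bm q\|_2 .
\]
By \eqref{eq:indep}, the summand equals $\E Z$. By \eqref{eq:spread}, $\|\bm h\|_2\le H$. So $|Z|\le U$, and $\E U\le H\sqrt K$.

Let $V'$ be the view obtained when this record is replaced by an independent copy. Put $Z'=\langle\bm h(V'),\bm q\rangle$, with the original $\bm q$. As $V'$ is independent of $\bm q$,
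\[
\E Z'=0,\qquad \E|Z'|\le H .
\]

Privacy is only computational, so we approximate $Z$ by a small circuit. Draw $K$ independent copies $(\Gamma^r,\dot{\bm\nu}_i^r)$ from the conditional law given $\Xi$. Let $\hat Z$ be
\[
\frac1K\sum_{r=1}^KD(\Gamma^r,V)\,\langle\dot{\bm\nu}^r_i,\bm q\rangle
\]
clipped to $[-U,U]$, and define $\hat Z'$ from $V'$ in the same way. Given $V$ and $\bm q$, each term has mean $Z$, and by \eqref{eq:spread} its second moment is at most $U^2$. Therefore $\E|\hat Z-Z|\le\E U/\sqrt K\le H$. Likewise $\E|\hat Z'-Z'|\le H$, and so
\[
|\E\hat Z'|\le H,\qquad \E|\hat Z'|\le2H .
\]

Now condition also on all records, on the replacement record and on the $K$ copies. Hard-wire these values. If $U=0$ then $\hat Z=\hat Z'=0$. Otherwise, each of $\hat Z_+/U$ and $\hat Z_-/U$ is the acceptance probability of a circuit applied to the view of the server and Bob's machines. The circuit evaluates $D$ at most $K\le d$ times, so its size is bounded by a fixed polynomial.

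Bob has at most $\lceil m/2\rceil$ machines, and the two data sets differ in one record that he does not hold. Apply Definition~\ref{def:cdp} in both directions. We have $e^\epsilon-1\le2$, and $\delta+\negl(\kappa)\le2/N$ for large $\kappa$. After removing the extra conditioning, we obtain
\[
|\E\hat Z_\pm-\E\hat Z'_\pm|\le2\,\E\hat Z'_\pm+2\,\E U/N .
\]
Since $4\sqrt K\le N$, it follows that
\[
|\E Z|\le H+|\E\hat Z|\le H+|\E\hat Z'|+2\,\E|\hat Z'|+4H\sqrt K/N\le7H .
\]

\paragraph{Conclusion.} Alice has at most $mn$ records, and $\E H_i\le(8/\eta)\sqrt{2/B}$. By \eqref{eq:deriv},
\[
|\pi(1)-\pi(0)|\le\frac{56\sqrt2\,mn}{\eta\sqrt B}\le\frac{80\,mn}{\eta\sqrt B}.
\]
Under statistical privacy the same argument applies to every test $D$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:upper}}

Clip every entry of every record to $[-A,A]$, where $A=1+\sqrt{10\log d}$, and let $\bar{\bm x}$ be the average. Each coordinate has sensitivity $2A/n'$. Put
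\[
\lambda=\frac{8sA}{n'\epsilon},\qquad \xi=5\lambda\log d,\qquad \tau=\sqrt{\frac{2\log d}{n'}} .
\]
The assumption gives $\xi=o(\tau)$.

Select $s$ coordinates one at a time. Each time, take the remaining $j$ that maximizes $|\bar x_j|$ plus fresh Laplace noise of scale $\lambda$. Release each selected $\bar x_j$ with further Laplace noise of scale $\lambda$. Each selection is $\epsilon/(2s)$-private and the release is $\epsilon/4$-private, so the procedure is $\epsilon$-private. Soft-threshold the released values at $\tau+\xi$ and clip them to $[-1,1]$. Set all other coordinates to zero.

Except with probability $4d^{-3}$, no entry of a record is clipped and every noise variable is at most $\xi$ in absolute value. The loss never exceeds $8s$, so the exceptional event contributes $o(s/n')$ to the risk. Outside that event $\bar{\bm x}$ equals the unclipped average, which we denote by $\tilde{\bm x}$.

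Let $S$ be the support of $\bm\mu$, and put $Q^2=\sum_{l\notin S}(|\tilde x_l|-\tau)_+^2$. For a standard normal $g$ we have $\E(|g|-u)_+^2\le e^{-u^2/2}$. Hence $\E Q^2\le1/n'$. The loss outside $S$ is at most $Q^2$.

If $j\in S$ is not selected, then some $l\notin S$ was preferred to it, and so $|\tilde x_j|\le\tau+Q+2\xi$. Whether or not $j$ is selected, we therefore have
\[
|\hat\mu_j-\mu_j|\le\tau+2\xi+Q+|\tilde x_j-\mu_j| .
\]
By Minkowski's inequality, the risk is at most
\[
s\big(\tau+2\xi+2/\sqrt{n'}\big)^2+1/n'+o(s/n')=(2+o(1))\,s\log d/n' .
\]
\hfill$\square$

\end{document}
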